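# The closed-loop price of scenarios in stochastic control with minimally relaxed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deori, Garatti and Prandini keep scenario-based predictive control feasible by first relaxing the constraints as little as possible and then minimizing the cost. A larger number $N$ of scenarios strengthens their probabilistic certificate. We ask what it does to the closed loop. We consider quadratic costs, unconstrained inputs and separately relaxed two-sided output bounds, for stabilizable plants whose first Markov parameter has full rank and whose zero dynamics is excited by the noise. Under white Gaussian noise, the long-run mean square of the state is $O(\log N)$ if the zeros lie inside the unit circle and the horizon is long. It is at least exponential in $N$ if the outermost zero lies on the circle, and infinite for large $N$ if it lies outside. In the boundary case, with semisimple zeros on the circle, no more outputs than inputs and a long horizon, the exact order is $N(1-\epsilon_*)^{-2N}$, where $\epsilon_*$ is the unavoidable violation probability of a bottleneck output. The exponential rate extends to symmetric noise with bounded density, finite fourth moment and unavoidable violations. For the same plants and Gaussian noise, a fixed margin restores the bound $O(\log N)$, and sharing the relaxation among outputs with independent noises gives an explicit power law.

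## 1. Introduction

We study the receding horizon control of the system
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\tag{1}$$
with measured state $x_t\in\mathbb R^n$, unconstrained input $u_t\in\mathbb R^m$ and i.i.d. disturbance $w_t\in\mathbb R^{n_w}$. The requirements are $|C_ix_t|\le\bar y_i$, $i=1,\dots,p$, where $\bar y_i>0$ and the $C_i$ are the rows of a matrix $C$. Over a horizon of length $M$, the input is parametrized as
$$u_j=\gamma_j+\sum_{l<j}\theta_{j,l}w_l,\qquad j=0,\dots,M-1.\tag{2}$$
The parameters form a vector $\lambda$, whose cost is
$$J(\lambda)=\mathbb E\Big[\sum_{j=1}^Mx_j^TQx_j+\sum_{j=0}^{M-1}u_j^TRu_j\Big],\qquad Q,R\succ0 .$$

With an unbounded disturbance, it may be impossible to meet the requirements on a given sample of scenarios $\mathbf w^{(k)}=(w_0^{(k)},\dots,w_{M-1}^{(k)})$, $k=1,\dots,N$. The remedy of Deori, Garatti and Prandini [1] is the cascade
$$\min_{\lambda,\ h\ge0}\ h^Th\quad\text{subject to}\quad|C_ix_j(\mathbf w^{(k)},\lambda)|\le\bar y_i+h_{j,i}\quad\forall i,j,k,\tag{3a}$$
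$$\min_\lambda\ J(\lambda)\quad\text{subject to}\quad|C_ix_j(\mathbf w^{(k)},\lambda)|\le\bar y_i+h^\star_{j,i}\quad\forall i,j,k,\tag{3b}$$
where $j=1,\dots,M$ and $h^\star$ is optimal for (3a). Let $d$ be the dimension of $(\lambda,h)$. They prove that if
$$\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}\le\beta,\tag{4}$$
then, with confidence $1-\beta$, the solution $(\lambda^\star,h^\star)$ meets the relaxed constraints with probability at least $1-\epsilon$.

The cascade is always feasible. It can therefore be solved at every time, from the current state and with fresh independent scenarios, applying only the first input. For an arbitrary deterministic $x_0$, we measure the resulting closed loop by
$$S_N=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|x_t|^2 .$$
Our question is how $S_N$ depends on $N$.

Condition (4) suggests that scenarios cost only computation. Gaussian extremes grow like $\sqrt{\log N}$, which suggests at worst a logarithmic loss of performance. However, (3b) can use only the freedom that (3a) leaves, and for large $N$ there is typically none. Any motion that the constrained outputs do not reveal, such as the position of a mass under a speed limit, is then left without feedback.

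We quantify this effect under the rank, excitation and noise assumptions of Section 2. For Gaussian noise, the zeros of $(A,B,C)$ separate three regimes. In the boundary regime, with $p\le m$, semisimple zeros on the unit circle and a long horizon, we find the exact growth rate of $S_N$ and show how two small changes to the cascade alter it.

### 1.1 Paper structure

Section 2 introduces the zero dynamics and the assumptions. The results are stated in Section 3 and proved in Section 4. Section 5 gives a numerical example.

### 1.2 Bibliographical remarks

The certificate of [1] extends that of [2] and concerns a single optimization. The closest closed-loop analysis is [3], which bounds the violation frequency of scenario predictive control under the assumption that every program is feasible. It also remarks, without a rate, that the cost generally increases with $N$. A recent data-driven scheme with slack variables [4] establishes feasibility and probabilistic constraint satisfaction. In [5], a stochastic descent property is proved for a minimally relaxed controller that uses ellipsoidal tightening and terminal ingredients in place of scenarios. In [6], a deterministic cascade like (3), with tightening and a terminal barrier function, is shown to stabilize its feasible set. We know of no earlier growth rate in $N$ for the closed-loop cost of a relaxed scenario controller.

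It is classical that output constraints can destabilize predictive control of non-minimum-phase plants [7, 8]; see [9] for safety filters. Theorem 1(c) is a stochastic counterpart of this fact, and our main contribution is the boundary case. Treating the constrained output as a bounded input to the zero dynamics is an idea from [10]. Bounded policies that keep marginally stable systems bounded in mean square are constructed in [11, 12]. Here the policy is dictated by (3), and its authority is random, exponentially small and different for each output, so we need estimates that are sharp and uniform in these quantities. Averaging a drift inequality over time is a standard technique [13].

### 1.3 Compact notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $D_i=C_iB_w$. The midpoint and the half-length of the smallest interval containing $D_iw_0^{(1)},\dots,D_iw_0^{(N)}$ are $b_i$ and $r_i$. We set $W=1+\max_k|\mathbf w^{(k)}|$.

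Constants may change from line to line. Those called $c$ depend only on the plant, $Q$ and $R$. Those called $K$, and those implicit in $O(\cdot)$ and $\asymp$, may also depend on $M$, $\bar y$ and the noise distribution. None depends on $N$, $x_0$ or the margin $\delta$ introduced below.

## 2. Zero dynamics of the constrained outputs

Suppose that $CB$ has full rank. Let $\Gamma=(CB)^\dagger$, and let the columns of $\Gamma_0$ be a basis of $\ker CB$, possibly empty. Define
$$G=B\Gamma,\qquad G_0=B\Gamma_0,\qquad F=-\Gamma CA+\Gamma_0F_0,\qquad Z=A+BF .$$
The reachable subspace $\mathcal R$ of $(Z,G_0)$ does not depend on $F_0$, and we choose $F_0$ so that $Z$ is Schur stable on it. Let $\mathcal V$ be the unobservable subspace of $(CZ,Z)$. If $p\le m$, then $CZ=0$ and $\mathcal V=\mathbb R^n$. If $p\ge m$, then $\mathcal R=\{0\}$.

The *zeros* are the eigenvalues of the map induced by $Z$ on $\mathcal V/\mathcal R$. Apart from the origin, they are the invariant zeros of $(A,B,C)$. Let $\rho$ be their largest modulus, with $\rho=0$ if there are none. A *mode* of a zero $\zeta$ is a nonzero complex linear functional $\psi$ on $\mathcal V$ that vanishes on $\mathcal R$ and satisfies $\psi Z=\zeta\psi$. It is *critical* if $|\zeta|=1$.

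The following assumptions hold throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $CB$ has full rank, and no mode with $|\zeta|\ge1$ vanishes on $\mathcal V\cap\operatorname{Im}B_w$.

The last condition says that the noise excites the zero dynamics. It is automatic if $B_w$ is invertible.

**Assumption 2.** The distribution of $w_t$ is symmetric about the origin, with bounded density and finite fourth moment. For every $i$,
$$\epsilon_i:=1-\max_{a\in\mathbb R}\mathbb P\{|a+D_iw_t|\le\bar y_i\}>0 .$$

No controller can violate the $i$th bound at a given step with probability less than $\epsilon_i$. This number is positive whenever $D_iw_t$ is unbounded.

When $p\le m$, we say that $\psi$ *involves* output $i$ if $\psi G_i\ne0$, where $G_i$ is the $i$th column of $G$. By stabilizability, every mode with $|\zeta|\ge1$ involves some output. For $\rho=1$ we set
$$\epsilon_*=\max_{\psi\text{ critical}}\ \min_{i:\ \psi G_i\ne0}\epsilon_i .$$
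Thus each critical mode is assigned its least restrictive output, and the worst mode is the bottleneck. For a single output, $\epsilon_*=\epsilon_1$.

## 3. Closed-loop cost of the scenario-based cascade

In all statements, $M$ is fixed and $N\to\infty$. A *long horizon* means $M\ge M_0$, where $M_0$ depends only on $A,B,C,Q,R$.

**Theorem 1.** *Let the noise be Gaussian.*

*(a) If $\rho<1$, then $S_N=O(\log N)$ for every long horizon.*

*(b) If $\rho=1$, then $S_N\ge(KN)^{-1}(1-\min_i\epsilon_i)^{-N}$ for every horizon and all large $N$.*

*(c) If $\rho>1$, then $S_N=\infty$ for every horizon and all large $N$.*

Part (a) gives mean-square boundedness from every initial state, without terminal ingredients. The main result determines the rate in case (b).

**Theorem 2.** *Suppose that $p\le m$, $\rho=1$, the zeros on the unit circle are semisimple, and the horizon is long. Then*
$$\lim_{N\to\infty}\frac{\log S_N}{N}=2\log\frac1{1-\epsilon_*}.$$
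*If the noise is Gaussian, then*
$$S_N\asymp N(1-\epsilon_*)^{-2N}.$$

The exponent does not depend on $Q$, $R$ or $M$, and it depends on the noise only through $\epsilon_*$.

The theorem also prices the confidence parameter. As $\beta\to0$, the least $N$ satisfying (4) is asymptotic to $\log\beta/\log(1-\epsilon)$. For this $N$,
$$S_N=(1/\beta)^{\,2\log(1-\epsilon_*)/\log(1-\epsilon)+o(1)} .$$
The number of scenarios is logarithmic in $1/\beta$, but the closed-loop cost is a power of $1/\beta$.

For $\rho=1$ with $p>m$, or with Jordan blocks on the unit circle, we claim only the lower bound of Theorem 1(b).

### 3.1 Sharing or enlarging the relaxation

We call (3) the *basic* cascade. The *shared* cascade imposes $h_{j,1}=\dots=h_{j,p}$, as happens when an $\infty$-norm constraint is relaxed. The cascade *with margin* $\delta\in(0,1]$ uses $h^\star_{j,i}+\delta$ in (3b).

**Theorem 3.** *Assume the hypotheses of Theorem 2 and Gaussian noise.*

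*(a) Let $p\ge2$, and let the variables $D_iw_t$ be independent, with standard deviations $\kappa_1\ge\dots\ge\kappa_p$. If some critical mode involves only output 1, the shared cascade has*
$$S_N=N^{\,4(\kappa_1^2/\kappa_2^2-1)+o(1)} .$$
*Otherwise it has $S_N=N^{o(1)}$.*

*(b) The cascade with margin $\delta$ has $S_N\le K(\delta^{-2}+\log N)$ for all large $N$.*

By (b), the exponential growth is caused by insisting that the relaxation be exactly minimal. The certificate (4) is not asserted for the cascade with margin. Still, each enlarged bound is violated at the next step with probability at most $2/(N+1)$, because a violation requires $D_iw_t$ to fall outside the range of the $N$ sampled values.

## 4. Proof of Theorems 1–3

### 4.1 The case $p\le m$

Substituting $u=Fx+\Gamma v+\Gamma_0\nu$ in (1) gives
$$x_{t+1}=Zx_t+Gv_t+G_0\nu_t+B_ww_t,\qquad C_ix_{t+1}=v_{t,i}+D_iw_t.\tag{5}$$
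Since $[\Gamma\ \ \Gamma_0]$ is invertible, the policies (2) correspond one-to-one to policies of the same form for $(v,\nu)$. Let $a=(a_0,\dots,a_{M-1})$ collect the open-loop terms of $v$.

The constraint on $C_ix_{j+1}$ contains only $h_{j+1,i}$ and the policy for $v_{j,i}$. Hence (3a) makes each relaxation variable separately as small as possible. For $j=0$ the constraint reads $|a_{0,i}+b_i|+r_i\le\bar y_i+h_{1,i}$. The applied value of $v$ is therefore
$$a_0=-b+q,\qquad|q_i|\le s_i,\tag{6}$$
and no other constraint in (3b) contains $q_i$. Here the *slack* is
$$s_i=\begin{cases}(\bar y_i-r_i)_+&\text{(basic)},\\ \bar y_i-r_i+\max_l(r_l-\bar y_l)_+&\text{(shared)},\\ (\bar y_i-r_i)_++\delta&\text{(with margin)}.\end{cases}$$
Let $\mathcal F_t$ be the history up to $x_t$, before the new scenarios are drawn. The pair $(b,s)$ is independent of $\mathcal F_t$, and $\mathbb Eb=0$ by symmetry. Define
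$$\sigma_i=\mathbb Es_i>0,\qquad\sigma_\psi=\max_{i:\ \psi G_i\ne0}\sigma_i,\qquad\sigma_*=\min_{\psi\text{ critical}}\sigma_\psi .$$
Let $\Lambda$ be the least value of $\sum_k|\alpha_k|$ subject to $\sum_k\alpha_k=1$ and $\sum_k\alpha_k\mathbf w^{(k)}=0$. Finally, set
$$Y=\Lambda W,\qquad\tau=1+\big\||b|+|s|\big\|_3,\qquad\chi=\mathbb E\big[|s|Y\big].$$

All three cascades have the following properties.

1. The solution of (3b) satisfies $|a|\le KY$, and $\|Y\|_2\le K\|W\|_4$ for large $N$.

2. Let $\psi$ be a mode with $|\zeta|\ge1$, and let $\sigma_\psi$ be sufficiently small. Then $S_N\ge\sigma_\psi^{-2}/K$ if $|\zeta|=1$, and $S_N=\infty$ if $|\zeta|>1$.

3. Suppose that $\rho\le1$, the zeros on the unit circle are semisimple, and the horizon is long. Then, for large $N$,
$$S_N\le K\Big[\Big(\frac{\tau^2+\chi}{\sigma_*}\Big)^2+\mathbb EY^2\Big],\tag{7}$$
where the first term is absent if $\rho<1$.

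*Proof of Property 1*

The choice $v=0$ shows that $|h^\star|\le KW$. The constraints of (3b) then give $|v_j(\mathbf w^{(k)})|\le KW$ for all $j,k$. Since $v_j$ is affine, $a_j=v_j(0)=\sum_k\alpha_kv_j(\mathbf w^{(k)})$ for every admissible $\alpha$. Thus $|a|\le K\Lambda W$.

Let $n'=n_wM$, and take a group of $n'+1$ scenarios. Let $\mathcal H_k$ be the hyperplane through all of them except $\mathbf w^{(k)}$. The barycentric coordinates of the origin satisfy
$$|\alpha_k|=\operatorname{dist}(0,\mathcal H_k)\big/\operatorname{dist}(\mathbf w^{(k)},\mathcal H_k).$$
If all these scenarios have norm at most $y$, and all denominators are at least $y^{-n'}$, then $\sum_k|\alpha_k|\le(n'+1)y^{n'+1}$. By Markov's inequality and the bound on the density, these conditions fail with probability at most $K/y+Ky^{n'-1}y^{-n'}\le K/y$. Using $5(n'+1)$ disjoint groups gives
$$\mathbb P\{\Lambda>(n'+1)y^{n'+1}\}\le(K/y)^{5(n'+1)} .$$
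Hence $\|\Lambda\|_4\le K$ for $N\ge5(n'+1)^2$, and Hölder's inequality concludes the proof. ∎

*Proof of Property 2*

By (5) and (6),
$$\psi x_{t+1}=\zeta\,\psi x_t+\psi G\,\mathbb E[q\mid\mathcal F_t]+\Delta_t,$$
where $\Delta_t$ is a martingale difference. Since $w_t$ is independent of the scenarios, $\mathbb E|\Delta_t|^2\ge\mu^2:=\mathbb E|\psi B_ww_t|^2>0$. The middle term has modulus at most $\bar\sigma:=\sum_i|\psi G_i|\sigma_i\le c\sigma_\psi$. Orthogonality of martingale differences and the triangle inequality give, for all $t$ and $T$,
$$\|\psi x_{t+T}\|_2\ge\mu\Big(\sum_{j<T}|\zeta|^{2j}\Big)^{1/2}-\bar\sigma\sum_{j<T}|\zeta|^j.\tag{8}$$
If $|\zeta|=1$, take $T=\lfloor(\mu/2\bar\sigma)^2\rfloor$, which makes the right side at least $\mu\sqrt T/2$. If $|\zeta|>1$, the right side is at least $|\zeta|^{T-1}\big(\mu-\bar\sigma|\zeta|/(|\zeta|-1)\big)$, which diverges with $T$ when $\bar\sigma$ is small. ∎

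*Proof of Property 3*

**Step 1: the second program at long horizons.** Choose coordinates $x=(z,\xi)$ in which $Z=\operatorname{diag}(U,Z_s)$, with $U$ orthogonal and $Z_s$ Schur stable. The $z$-block of $G_0$ is zero. Denote the $z$-block of $G$ by $G_z$, with columns $g_i$.

The noise has zero mean, so $J$ is the cost of the noise-free trajectory plus a function of the feedback gains alone. The open-loop terms of $\nu$ are unconstrained. Minimizing the noise-free cost over them leaves a quadratic form $J_0(x,a)$. Write $J_0(x,0)=x^TP_Mx$, with $P_0=0$, and $\tilde P=Q+P_{M-1}$. By dynamic programming, the minimizing $\nu_0$ and the gradient satisfy
$$\nu_0=L_Mx+O(|a|),\qquad\tfrac12\nabla_{a_0}J_0=H_Mx+O(|a|),\tag{9}$$
where
$$L_M=-(\Gamma_0^TR\Gamma_0+G_0^T\tilde PG_0)^{-1}(\Gamma_0^TRF+G_0^T\tilde PZ),$$
$$H_M=\Gamma^TR(F+\Gamma_0L_M)+G^T\tilde P(Z+G_0L_M).$$

We estimate the blocks of $P_M$, which is nondecreasing in $M$. The choice $\nu=0$ gives $P_M^{\xi\xi}\preceq cI$ and $P_M^{zz}\preceq cMI$. Since $Q\succ0$ and $\nu$ cannot change $|z|$, we also have $P_M^{zz}\succeq MI/c$. Taking $\nu_0=0$ for one step gives
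$$P_M^{zz}\preceq U^TP_M^{zz}U+cI.\tag{10}$$

Along the optimal trajectory from $(0,\xi)$, the remaining cost $V_j$ satisfies $V_j\le c|x_j|^2\le c(V_{j-1}-V_j)$. Its states and inputs therefore decay geometrically, uniformly in $M$. By the normal equations, $\xi^TP_M^{\xi z}z$ is the inner product, defined by the cost, of this trajectory with any trajectory from $(z,0)$ that has $v=0$. The one with $\nu=0$ is bounded. Hence $P_M^{\xi z}$ is bounded in $M$, and so is $L_M$.

The block $P_M^{\xi\xi}$ increases to a limit. The limiting Bellman equation shows that $Q^{\xi\xi}+P_\infty^{\xi\xi}$ is a strict Lyapunov matrix for the limit of the $\xi\xi$-block of $Z+G_0L_M$. After a fixed change of the coordinate $\xi$, this block has norm at most some $\vartheta<1$ for all large $M$. By (9) and Property 1, the closed loop satisfies
$$|\xi_{t+1}|\le\vartheta|\xi_t|+c|z_t|+K(Y+|w_t|).\tag{11}$$
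This proves (7) when $\rho<1$.

Now let $\rho=1$. Every infinite set of horizons contains a sequence along which $P_{M-1}^{zz}/M$ converges to some $\bar P\succ0$. It suffices to prove (7) for all large members of such a sequence, with a threshold independent of $N$, $\bar y$, $\delta$ and the noise. Indeed, only finitely many horizons can then fail.

By (10), $\bar P\preceq U^T\bar PU$. Equality follows because the traces agree. Replacing $z$ by $\bar P^{1/2}z$ keeps $U$ orthogonal and makes $\bar P=I$. Then $H_M/M\to[\,G_z^TU\ \ 0\,]$. At the solution of (3b), the quantities $\partial_i=(2M)^{-1}\partial J_0/\partial a_{0,i}$ therefore satisfy
$$|\partial_i-g_i^TUz|\le\eta|x|+KY,\tag{12}$$
where $\eta\to0$ along the sequence.

Optimality over the interval (6) gives $q_i\partial_i=-s_i|\partial_i|$. Consequently, for every real $\phi$,
$$q_i\phi\le-s_i|\phi|+2s_i|\phi-\partial_i|.\tag{13}$$

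**Step 2: one drift inequality for each output.** The $\sigma_i$ may differ by exponential factors. In a Lyapunov function of $|z|$ alone, the error $\eta|x|$ of one output could then outweigh the whole effect of another. We therefore project out the outputs one at a time.

Relabel them so that $\sigma_1\ge\dots\ge\sigma_p$. There are finitely many orderings, so constants can be chosen uniformly. Let
$$\mathcal E_i=\operatorname{span}\{U^jg_l:\ j\ge0,\ l\le i\},\qquad\mathcal E_0=\{0\}.$$
By stabilizability, there is a least $i_*$ for which $\mathcal E_{i_*}$ is the whole $z$-space. The critical modes are the left eigenvectors of $U$. By the Hautus test, each involves an output $l\le i_*$, and one of them involves no output $l<i_*$. Hence $\sigma_{i_*}=\sigma_*$.

Let $\Pi_i$ be the orthogonal projection onto $\mathcal E_{i-1}^\perp$, which commutes with $U$. For $i\le i_*$, put
$$z^i=(\Pi_i-\Pi_{i+1})z,\qquad f_i(z)=|\Pi_iz|\,|g_i^TU\Pi_iz| .$$
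We have $\Pi_iz_{t+1}=U\Pi_iz_t+\Delta$, where
$$\mathbb E[\Delta\mid\mathcal F_t]=\sum_{l\ge i}\Pi_ig_l\,\mathbb E[q_l\mid\mathcal F_t],\qquad\mathbb E[|\Delta|^3\mid\mathcal F_t]\le K\tau^3 .$$
For each $l\ge i$, apply (13) with $\phi=g_l^TU\Pi_iz_t$. By (12),
$$|\phi-\partial_l|\le c\sum_{j<i}|z_t^j|+\eta|x_t|+KY .$$
Keep the negative term for $l=i$ only, and use $\sigma_l\le\sigma_i$ in the error terms. Taylor's formula gives
$$|y+\Delta|^3\le|y|^3+3|y|\,y^T\Delta+3|y||\Delta|^2+|\Delta|^3 .$$
Taking $y=U\Pi_iz_t$, and noting that $|\Pi_iz|\le|\Pi_jz|$ for $j<i$, we obtain
$$\begin{aligned}\mathbb E\big[|\Pi_iz_{t+1}|^3\mid\mathcal F_t\big]-|\Pi_iz_t|^3\le{}&\sigma_i\Big(-3f_i(z_t)+c\sum_{j<i}|\Pi_jz_t||z_t^j|+c\eta|x_t|^2\Big)\\&+K\big((\tau^2+\chi)|x_t|+\tau^3\big).\end{aligned}\tag{14}$$

**Step 3: time averages.** Write $\langle f\rangle=T^{-1}\sum_{t<T}\mathbb Ef(x_t)$, and set
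$$X^2=\langle|x|^2\rangle,\qquad I_i=\langle|\Pi_iz||z^i|\rangle,\qquad\Xi=\frac{(\tau^2+\chi)X+\tau^3}{\sigma_*}.$$
These are finite, because $z_t\in L^3$ by (6) and $\xi_t\in L^2$ by (11). In this step, $o(1)$ refers to $T\to\infty$. Sum (14), discard the nonnegative terminal term, and divide by $\sigma_i\ge\sigma_*$. The result is
$$\langle f_i\rangle\le c\sum_{j<i}I_j+c\eta X^2+K\Xi+o(1).\tag{15}$$

The vectors $U^{j-1}\Pi_ig_i$, $0\le j<n$, span $\mathcal E_i\cap\mathcal E_{i-1}^\perp$. Hence
$$|\Pi_iz||z^i|\le c\sum_{j<n}f_i(U^{-j}z).$$
For $t\ge n$ and $j<n$ we have $\|U^{-j}z_t-z_{t-j}\|_2\le K\tau$. Also,
$$f_i(y)\le f_i(y')+c\,(|y|+|y-y'|)\,|y-y'| .$$
It follows that
$$I_i\le c\langle f_i\rangle+K(\tau X+\tau^2)+o(1).\tag{16}$$
Since $\sigma_*\le\tau$, we have $\tau X+\tau^2\le\Xi$. Induction on $i$ in (15) and (16) now gives
$$\langle|z|^2\rangle\le\sum_{i\le i_*}I_i\le c\eta X^2+K\Xi+o(1).$$
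By (11), $\langle|\xi|^2\rangle\le c\langle|z|^2\rangle+K\,\mathbb EY^2+o(1)$. Altogether,
$$X^2\le c\eta X^2+K\Xi+K\,\mathbb EY^2+o(1).$$
Take $M$ so large that $c\eta\le1/2$. Solving this quadratic inequality, with $\tau^3/\sigma_*\le(\tau^2/\sigma_*)^2$, proves (7). ∎

It remains to evaluate the mean slack of each cascade.

*The basic cascade.* Let $\pi_i(a)=\mathbb P\{|a+D_iw_t|\le\bar y_i\}$. This function is continuous, with maximum $1-\epsilon_i$ and integral $2\bar y_i$. The set of real $a$ satisfying $|a+D_iw_0^{(k)}|\le\bar y_i$ for all $k$ has length $2s_i$. By Fubini's theorem,
$$\sigma_i=\frac12\int_{\mathbb R}\pi_i(a)^N\,da\le\bar y_i(1-\epsilon_i)^{N-1}.\tag{17}$$
Together with Property 2, this proves Theorem 1(b) and (c) for $p\le m$.

The $L^N$ norm of $\pi_i$ tends to its maximum, so $\sigma_*^{1/N}\to1-\epsilon_*$. Since $\|W\|_4\le KN^{1/4}$, the quantities $\tau$, $\chi$ and $\mathbb EY^2$ grow at most polynomially. Properties 2 and 3 give the first assertion of Theorem 2.

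For Gaussian noise, $\|W\|_4\le K\sqrt{\log N}$, so (7) proves Theorem 1(a) for $p\le m$. Each $b_i$ is a centered 1-Lipschitz function of $N$ i.i.d. Gaussian variables, so Gaussian concentration gives $\tau\le K$. Moreover $\chi\le\|s\|_2\|Y\|_2\to0$, because $\mathbb Es_i^2\le\bar y_i\sigma_i$. Thus $S_N\asymp\sigma_*^{-2}$. The function $\pi_i$ has a unique, nondegenerate maximum at $0$, and Laplace's method gives $\sigma_i\asymp N^{-1/2}(1-\epsilon_i)^N$. This completes the proof of Theorem 2.

*The cascade with margin.* The same estimates give $\tau\le K$ and $\chi\le K(1+\delta\sqrt{\log N})$. Since $\sigma_*\ge\delta$, inequality (7) proves Theorem 3(b).

*The shared cascade.* Here $|s|\le KW$. Thus $\tau$, $\chi$, $\mathbb EY^2$ and every fixed moment of $s$ are bounded by powers of $\log N$. Put $\ell=\sqrt{2\log N}$. For $\alpha>1$,
$$\mathbb P\{r_i\ge\alpha\kappa_i\ell\}=N^{-2(\alpha^2-1)+o(1)}.\tag{18}$$
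The upper bound is a union bound over pairs of scenarios. For the lower bound, require a value above $\alpha\kappa_i\ell$ in the first half of the sample and one below $-\alpha\kappa_i\ell$ in the second half. For $0<\alpha<1$, a union bound over the index of the smallest value gives
$$\mathbb P\{r_i\le\alpha\kappa_i\ell\}\le N\big(1-N^{-\alpha^2+o(1)}\big)^{N-1},\tag{19}$$
which decays faster than any power of $N$.

Fix a small $\varepsilon'>0$ and let $N$ be large. If $r_1\le(1+\varepsilon')\kappa_1\ell$ and $r_2\ge(1+2\varepsilon')\kappa_1\ell$, then $s_1\ge1$. Conversely, $s_1>0$ requires either $r_1\le(1-\varepsilon')\kappa_1\ell$, or $r_l\ge(1-2\varepsilon')\kappa_1\ell$ for some $l\ge2$. Use (18) and independence for the lower bound on $\sigma_1$, and (18), (19) and Hölder's inequality for the upper bound. If $\kappa_1=\kappa_2$, the upper bound already follows from $|s|\le KW$. Letting $\varepsilon'\to0$ gives
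$$\sigma_1=N^{-2(\kappa_1^2/\kappa_2^2-1)+o(1)} .$$
For $i\ge2$, the event $\{r_i\le(1+\varepsilon')\kappa_1\ell,\ r_1\ge(1+2\varepsilon')\kappa_1\ell\}$ similarly gives $\sigma_i=N^{o(1)}$. Theorem 3(a) follows from Properties 2 and 3 and the trivial bound $S_N\ge\mathbb E|B_ww_t|^2$. ∎

### 4.2 The case $p>m$

Only Theorem 1 remains. Now $CB$ is injective and the noise is Gaussian.

*Part (a).* For the noise-free plant, consider the minimization of
$$\sum_{j=1}^M|Cx_j|^2=\sum_{j=0}^{M-1}\big(|CZx_j|^2+|CB(u_j-Fx_j)|^2\big).$$
This linear-quadratic problem is regular and stabilizable. It is detectable because $\rho<1$. Its Riccati iteration therefore converges to the stabilizing solution. Writing the optimal first input as $F_Mx$, we conclude that $A+BF_M$ is Schur stable for large $M$.

Let $\mathbf y^o$ be the optimal output sequence from $x$. Using the optimal inputs as an open-loop policy in (3a) shows that $|h^\star|\le|\mathbf y^o|+KW$. Now take the inputs that $\lambda^\star$ generates along $\mathbf w^{(1)}$, and apply them to the noise-free plant. The constraints imply that the resulting output sequence satisfies $|\mathbf y|\le|\mathbf y^o|+KW$. Since $\mathbf y^o$ is the least-norm point of an affine space containing $\mathbf y$,
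$$|\mathbf y-\mathbf y^o|^2=|\mathbf y|^2-|\mathbf y^o|^2\le K(|x|W+W^2).$$
The first block of $\mathbf y-\mathbf y^o$ is $CB(u_0-F_Mx)$. Hence, for any fixed $\eta>0$, $|u_0-F_Mx|\le\eta|x|+KW$. Choose a norm $|\cdot|_*$ in which $A+BF_M$ is a contraction, and take $\eta$ small. Then
$$|x_{t+1}|_*\le\vartheta|x_t|_*+K(W+|w_t|)$$
with $\vartheta<1$. Thus $S_N\le K\,\mathbb EW^2=O(\log N)$.

*Parts (b) and (c).* Call a time *saturated* if $r_i>\bar y_i$ for all $i$. This depends only on the scenarios drawn at that time. By a union bound over $i$ and the index of the smallest value, it fails with probability at most
$$\omega_N=pN(1-\min_i\epsilon_i)^{N-1}.$$

At a saturated time, every minimizer of (3a) satisfies
$$|C_i(Ax+Bu_0)+b_i|=h^\star_{1,i}+\bar y_i-r_i,$$
since otherwise the positive number $h^\star_{1,i}$ could be lowered. The set of minimizers is convex, so $C_i(Ax+Bu_0)$ is constant on it. Thus (3a) alone determines $u_0$.

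For $e\in\mathcal V$, replace $x$ by $x+e$ and $\gamma_j$ by $\gamma_j+FZ^je$. This adds $Z^je$ to $x_j$ and leaves all constraints unchanged. At a saturated time, adding $e$ to the current state therefore adds exactly $Ze$ to the next one.

Decompose $w_t=w_t'+w_t''$ into independent centered Gaussian vectors, with $w_t'$ nondegenerate on $\{w:B_ww\in\mathcal V\}$. If the times $t,\dots,t+T-1$ are saturated, then
$$x_{t+T}=\tilde x+\sum_{j<T}Z^jB_ww'_{t+T-1-j},$$
where $\tilde x$ is determined by $x_t$, the scenarios and the vectors $w''$. Hence
$$\mathbb E|x_{t+T}|^2\ge(1-\omega_N)^T\sum_{j<T}\mathbb E|Z^jB_ww'_0|^2.\tag{20}$$
Applying a mode with $|\zeta|=\rho$ and Assumption 1 shows that the $j$th summand is at least $\rho^{2j}/K$. If $\rho=1$, take $T=\lfloor1/(2\omega_N)\rfloor$. If $\rho>1$, let $T\to\infty$, noting that $(1-\omega_N)\rho^2>1$ for large $N$. ∎

## 5. Numerical example

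The figures in this section come from the inequalities above and involve no simulation. Consider a unit mass with a speed limit, disturbed by a standard Gaussian force:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=B_w=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad C=[\,0\ \ 1\,].$$
There is a zero at $1$, with mode $\psi=[\,1\ \ 1/2\,]$. The variable $z=\psi x$ obeys $z_{t+1}=z_t+v_t+w_t$. Take $\bar y=2.5$, so that $\epsilon_*\approx0.01242$. As in [1], take $M=8$, $\epsilon=0.1$ and $\beta=10^{-6}$.

The control problem itself is benign. From every state, the feedback $v=-0.1\operatorname{sgn}z$ respects the original speed limit over eight steps with probability about $0.98714^8>0.9$. Averaging the drift of $|z|^3$, as in Step 3, shows that the long-run root mean square $X$ of $z$ satisfies $0.3X^2\le3.03X+2$. Thus $X<11$.

For the cascade, $d=44$, and (4) forces $N>750$. Inequality (17) gives $\sigma_1<2.2\cdot10^{-4}$, and $\sigma_1<2\cdot10^{-8}$ if $N\ge1500$. Inequality (8) reads $\|z_{t+T}\|_2\ge\sqrt T-\sigma_1T$. Taking $T=5\cdot10^6$ and $T=6\cdot10^{14}$, respectively, gives the following comparison for every choice of $Q$ and $R$.

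| Controller | Long-run root mean square of $z$ |
|---|---|
| $v=-0.1\operatorname{sgn}z$ | $<11$ |
| Basic cascade, any $N$ satisfying (4) | $>10^3$ |
| Basic cascade, $N\ge1500$ | $>10^7$ |

In the last two rows the certificate of [1] holds for every optimization along the trajectory. It concerns the speed alone, and so gives no warning that the position is almost unregulated.

## References

[1] L. Deori, S. Garatti, M. Prandini, A relaxation technique to ensure feasibility in stochastic control with input and state constraints, arXiv:1610.06315 (2016).

[2] M. C. Campi, S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, SIAM J. Optim. 19 (2008).

[3] G. Schildbach, L. Fagiano, C. Frei, M. Morari, The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations, Automatica 50 (2014).

[4] S. Zieglmeier, N. Recke, M. Hudoba de Badyn, Scenario-based data-enabled predictive control: robustification via the scenario approach, arXiv:2607.04165 (2026).

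[5] M. Fiacchini, M. Mammarella, F. Dabbene, Recursive feasibility for stochastic MPC and the rationale behind fixing flat tires, arXiv:2504.17718 (2025).

[6] K. P. Wabersich, M. N. Zeilinger, Predictive control barrier functions: enhanced safety mechanisms for learning-based control, arXiv:2105.10241 (2021).

[7] E. Zafiriou, A. L. Marchal, Robust stability of SISO quadratic dynamic matrix control with hard output constraints, Technical Report 91-2, University of Maryland (1991).

[8] P. O. M. Scokaert, J. B. Rawlings, Feasibility issues in linear model predictive control, AIChE J. 45 (1999).

[9] S. S. Mousavi, P. Mestres, A. D. Ames, Stability analysis in multi-constraint safety filters for linear systems, arXiv:2606.15942 (2026).

[10] A. Saberi, J. Han, A. A. Stoorvogel, Constrained stabilization problems for linear plants, Automatica 38 (2002).

[11] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, J. Lygeros, Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input, IEEE Trans. Automat. Control 55 (2010).

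[12] D. Chatterjee, F. Ramponi, P. Hokayem, J. Lygeros, On mean square boundedness of stochastic linear systems with bounded controls, Systems Control Lett. 61 (2012).

[13] S. P. Meyn, R. L. Tweedie, Markov Chains and Stochastic Stability, Springer (1993).
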